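# Steady States and Describing Functions of Digital Reset Control Systems: Finiteness under Contraction and a Test for Chaos near Two-Reset Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-loop Higher-Order Sinusoidal Input Describing Functions (HOSIDFs) presuppose that a reset control system settles into a steady state. They are derived in continuous time, whereas industrial reset controllers are digital. This study analyzes the steady states of sampled, unquantized reset loops of any order and makes three contributions. (1) For a sinusoidal or multi-sine input, at almost every frequency and phase, all solutions whose reset patterns contract at a fixed rate lock onto finitely many stable steady states. This covers every solution of every design satisfying the $H_\beta$ condition, provided that sampling is fast enough and one explicit term is added to the reset law. (2) For these solutions the HOSIDFs exist and form finitely many branches, without a two-reset assumption. (3) Near a stable, transversal two-reset response, the spectral radius of one matrix decides the behavior under fast sampling: below one, the finiteness result applies, and above one, the digital loop is chaotic. A case study shows that, even under $H_\beta$, the standard implementation can be chaotic at every sufficiently high sampling rate, and the corrected implementation can have more than one branch.

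## 1. Introduction

Reset elements, beginning with the Clegg integrator [2], reduce phase lag by resetting a controller state at the zero crossings of a trigger signal [3]. They are usually tuned with describing functions and their higher-order extensions [4–6]. Zhang and HosseinNia [1] derived HOSIDFs for a general structure with series and parallel compensators and a shaping filter. Their closed-loop formulas assume a unique steady state and two resets per cycle, timed by the first harmonic. They tested the formulas on a motion stage sampled at 10 kHz.

Two gaps separate this analysis from such an experiment. First, uniqueness is taken from [7], where it is asserted under the $H_\beta$ stability condition [8, 9]. Section 6 shows that this assertion does not hold as stated. Second, a digital controller resets only at sampling instants. The effect is commonly regarded as negligible under fast sampling [10]. However, a small change of state generally shifts a continuous-time reset and leaves a digital reset where it is, so the two loops have different linearizations at every sampling rate. It is therefore unclear whether the implemented loop has a frequency response at all.

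A digital reset loop is a forced piecewise affine map. Several classes of autonomous piecewise contractions are asymptotically periodic for almost every parameter [11–13], although contraction alone does not exclude positive entropy [14]. In those results, a typical attractor stays away from the discontinuity. That separation is unavailable when a sinusoid sweeps the trigger through zero, because the samples can come arbitrarily close to the crossing. The theory of smooth quasi-periodically forced systems [15] does not apply either.

This study makes the following contributions:

- It proves that, for almost every frequency and phase of a multi-sine input, solutions with a fixed contraction rate lock onto finitely many stable steady states. With a corrected reset law and fast sampling, this holds for all solutions of every $H_\beta$ design.
- It shows that these solutions have closed-loop HOSIDFs, which form finitely many branches. When all solutions contract, it gives a necessary and sufficient finite-horizon test for uniqueness.
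- It gives a spectral test that separates finiteness from chaos near a stable two-reset response under fast sampling. The test applies to the standard reset law as well.

Three earlier ideas are used. Counting symbolic orbits through the multiplicity of discontinuities follows Buzzi [16]. Eliminating the state from several threshold equations appears in Chazelle [13]. Small-scale chaos in quantized feedback was described by Delchamps [17] and by Haller and Stépán [18]. The main new step is that generic input frequencies bound the number of exact trigger zeros along a solution, uniformly in the state and the phases.

Section 2 defines the system. Sections 3–5 state the main results, Section 6 contains the case study, and Section 7 concludes. The main proofs are in the appendices.

## 2. Preliminaries

### 2.1. A Generalized Digital Reset Control System

Consider the structure of [1]. The error $e$ passes through $\mathcal C_1$, then through the reset controller $\mathcal C_r$ in parallel with $\mathcal C_2$, and then through $\mathcal C_3$ to the plant $\mathcal P$. The feedback path contains $\mathcal C_4$, and the trigger is $z=\mathcal C_s\mathcal C_1e$. All blocks are proper, and $\mathcal P$ is strictly proper. Let $w$ collect the reference, disturbance and noise, and let $x\in\mathbb R^{n_x}$ be the state. The loop is

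$$
\dot x=Ax+Bw,\qquad z=cx+fw,\qquad e=c_ex+f_ew,\qquad x^+=R_0x\ \text{ when } z=0. \tag{1}
$$

Since $\mathcal P$ is strictly proper, $cR_0=c$.

Replacing each block by its zero-order-hold equivalent with period $h$ gives

$$
\begin{aligned}
&z_k=cx_k+fw_k,\qquad s_k\in\{-1,1\},\qquad s_kz_k\ge0,\\
&x_k^+=\begin{cases}x_k,&s_k=s_{k-1},\\ R_0x_k+\ell z_k,&s_k\ne s_{k-1},\end{cases}\qquad x_{k+1}=A_hx_k^++B_hw_k,
\end{aligned} \tag{2}
$$

where $A_h=I+hA+O(h^2)$ and $B_h=hB+O(h^2)$. An instant with $z_k=0$ is a *tie*, and either sign is allowed there.

The vector $\ell$ lies in the range of $I-R_0$, so it acts only on reset states and $c\ell=0$. The *standard* implementation has $\ell=0$. Every choice of $\ell$ discretizes the same system (1). Put $R=R_0+\ell c$.

Once the signs are prescribed, (2) is a linear system $x_{k+1}=F_kx_k+G_kw_k$ with $F_k\in\{A_h,A_hR\}$. With $\Phi(k,l)=F_{k-1}\cdots F_l$,

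$$
z_k=c\Phi(k,l)x_l+\sum_{t=l}^kg(k,t)w_t, \tag{3}
$$

where $g(k,k)=f$ and $g(k,t)=c\Phi(k,t+1)G_t$ for $t<k$.

The input is a multi-sine with fixed amplitude vectors $b_i$:

$$
w_k=\sum_{i=1}^pb_i\sin(k\omega_i+\theta_i),\qquad \omega\in(0,\pi)^p,\quad\theta\in\mathbb T^p. \tag{4}
$$

Lebesgue measure on $\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$ is normalized to one.

**Assumption 1.** For each $i$ there are an integer $\nu_i\ge0$ and a number $g_i\ne0$ such that, for all prescribed signs, $g(k,t)b_i=0$ if $0\le k-t<\nu_i$, and $g(k,t)b_i=g_i$ if $k-t=\nu_i$.

This holds in the above structure whenever each tone enters through one input channel whose direct path to $z$ is nonzero. Indeed, anything that passes through $\mathcal C_r$ or $\mathcal C_2$ returns through the plant at least one sample later. The first nonzero sample of the impulse response is therefore that of the direct path.

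### 2.2. Stability and Contraction Conditions

A *steady state* is a solution $(x_k,s_k)$ that is defined and bounded on $\mathbb Z$. A solution *locks onto* another if their signs eventually coincide and the difference of their states decays exponentially. A solution is *stable* if, for each starting time $l$, all solutions with the same $s_{l-1}$ and a sufficiently close $x_l$ have the same signs for all $k\ge l$ and approach it exponentially.

A solution is *$N$-contracting* if $\|\Phi(t+N,t)\|\le1/2$ whenever $[t,t+N]$ lies in its domain. This condition concerns only the linear system with that solution's resets prescribed. It does not compare solutions with different resets. With $\lambda=2^{-1/N}$, it gives

$$
\|\Phi(k,t)\|\le C_0\lambda^{k-t},\qquad |g(k,t)|\le C_0\lambda^{k-t},\qquad |x_k|\le C_0\lambda^{k-t}|x_t|+\rho_0, \tag{5}
$$

where $C_0$ and $\rho_0$ do not depend on the solution, $\omega$ or $\theta$.

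A *segment* on $[l,k]$ is a solution on that interval, and its *word* is $(s_{l-1},\dots,s_k)$. It is *admissible* if it is $N$-contracting and $|x_t|\le\rho:=\rho_0+1$ throughout. Subsegments of admissible segments are admissible. By (5), an $N$-contracting steady state is admissible on every interval, and an $N$-contracting forward solution is admissible from some time onward.

The $H_\beta$ condition is used in its Lyapunov form [8, 9]: there is $P\succ0$ with

$$
A^TP+PA\prec0,\qquad x^T(R_0^TPR_0-P)x\le0\ \text{ whenever } cx=0. \tag{6}
$$

**Lemma 1.** Suppose that (6) holds and $c\ne0$. Choose

$$
\ell=(I-R_0)v,\qquad v=\frac{P^{-1}c^T}{cP^{-1}c^T}. \tag{7}
$$

For each sufficiently small $h$ there is an $N$ such that every solution of (2) is $N$-contracting.

*Proof.* Write $x=x'+v\,cx$ with $cx'=0$. Then $Rx=R_0x'+v\,cx$. Both $x'$ and $R_0x'$ lie in $\ker c$, which is $P$-orthogonal to $v$. Hence (6) gives $\|R\|_P\le1$. Moreover, $A_h^TPA_h-P=h(A^TP+PA)+O(h^2)\prec0$ for small $h$. Both $A_h$ and $A_hR$ are thus strict contractions in the $P$-norm. ∎

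**Remark 1.** Let the only reset state $x_r$ be the first coordinate, with unit vector $\mathbf e_1$ and reset value $\gamma$. The frequency-domain $H_\beta$ test provides $P\mathbf e_1=\mathbf e_1+\beta c^T$. Since $\mathbf e_1^TPv=0$ and $cv=1$, the first entry of $v$ is $-\beta$. The *corrected* law (7) then reads

$$
x_r^+=\gamma x_r-(1-\gamma)\beta z_k .
$$

For $\beta=0$ it is the standard law.

## 3. Main Result 1: Finitely Many Steady States

**Theorem 1.** Consider (2) and (4) under Assumption 1, and fix $N$. There is an open set $\Omega\subset(0,\pi)^p$ of full measure such that, for every $\omega\in\Omega$ and almost every $\theta$:

1. there are finitely many $N$-contracting steady states;
2. each of them is stable;
3. every $N$-contracting solution on a half-line $[l,\infty)$ locks onto one of them.

For a single sinusoid, the complement of $\Omega$ has Hausdorff dimension zero.

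*Proof.* See Appendix A. ∎

No initial states are excluded in part 3. Combining the theorem with Lemma 1 gives a global statement.

**Corollary 1.** Let (1) satisfy (6), and implement it with the corrected law (7) and a sufficiently small $h$. Under Assumption 1, for every $\omega$ in an open set of full measure and almost every $\theta$, the digital loop has a finite, nonzero number of steady states. All are stable, and every solution locks onto one of them.

## 4. Main Result 2: HOSIDFs for Closed-Loop Digital Reset Control Systems

For $n\in\mathbb Z^p$, define

$$
\mathcal S_n=\lim_{K\to\infty}\frac{2j}{K}\sum_{k=l}^{l+K-1}e_k\exp\big(-jn\cdot(k\omega+\theta)\big). \tag{8}
$$

For a single reference tone of unit amplitude, this is the digital counterpart of the higher-order sensitivity function of [1]. For several tones it includes the intermodulation terms. Call $\omega$ *non-resonant* if $\omega_1,\dots,\omega_p,\pi$ are rationally independent, as they are for almost every $\omega$.

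**Theorem 2.** In the setting of Theorem 1, let $\omega\in\Omega$ be non-resonant.

1. The number $m$ of $N$-contracting steady states is the same for almost every $\theta$.
2. There are at most $m$ sequences $(\mathcal S_n(\omega))_n$, called *branches*, which do not depend on $\theta$ and have the following property. For almost every $\theta$ and every $N$-contracting forward solution, all limits (8) exist and form one of these sequences.
3. If $m=1$, then for almost every $\theta$ the steady-state error is $e_k=E(\theta+k\omega)$, where $E$ is a bounded measurable function. Moreover, $\mathcal S_n=0$ when $n_1+\dots+n_p$ is even, and the mean-square error is $\frac14\sum_{n\in\mathbb Z^p}|\mathcal S_n|^2$.

*Proof.* See Appendix B. ∎

Uniqueness can be tested on a finite horizon. Let $\sigma(n,L)$ be the measure of the phases for which all admissible segments on $[-n,L]$ have the same signs on $[-1,L]$. Let $C_*$ and $q_*<1$ be the constants in (A.5), which are obtained from admissible words of two finite lengths.

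**Corollary 2.** In the setting of Theorem 2, suppose that all solutions are $N$-contracting. Then $m=1$ if and only if $\sigma(n,L)>C_*q_*^L$ for some $n\ge0$ and $L\ge N$.

*Proof.* See Appendix B. ∎

## 5. Main Result 3: Finiteness or Chaos near a Two-Reset Response

Drive (1) with $w=b\sin\varphi$, where $\dot\varphi=\omega_c$. A *regular two-reset response* is a solution with $x^*(\varphi+\pi)=-x^*(\varphi)$ whose trigger has one zero per half period, where it changes sign with nonzero one-sided derivatives.

Fix $\varphi_1$ with $z^*(\varphi_1)>0$. By the implicit function theorem, the half-period map $\Pi:x(\varphi_1)\mapsto-x(\varphi_1+\pi)$ is smooth near its fixed point $x^*(\varphi_1)$. The response is *exponentially stable* if $\varrho(D\Pi)<1$ there, where $\varrho$ denotes the spectral radius. Define

$$
M=R\exp(A\pi/\omega_c). \tag{9}
$$

Given an open ball $\mathcal B$ around $x^*(\varphi_1)$, call a digital solution *trapped* if it starts in $\mathcal B$, with previous sign $+1$, at a sample whose input phase lies in $[\varphi_1,\varphi_1+\omega)$ modulo $2\pi$.

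**Theorem 3.** Suppose that (1) has an exponentially stable regular two-reset response at $\omega_c$, that Assumption 1 holds, and that $\varrho(M)\ne1$. There are a ball $\mathcal B$ in a suitable norm, an open interval $\mathcal I\ni\omega_c$, and $h_0>0$ such that the following holds for $h<h_0$ and $\omega/h\in\mathcal I$.

Every trapped solution has one reset per half period. At the start of each half period, its distance from the continuous-time two-reset response at frequency $\omega/h$ is eventually $O(h)$. In addition:

1. If $\varrho(M)<1$, all trapped solutions are $N$-contracting for some $N=N(h)$. Theorems 1 and 2 therefore apply to them.
2. If $\varrho(M)>1$, then for every $\theta$ no trapped solution is stable, and the number of their reset patterns grows exponentially with time. If $\omega/\pi$ is irrational, there are uncountably many steady states for almost every $\theta$.

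*Proof.* See Appendix C. ∎

The word *chaos* in this study refers to part 2.

**Remark 2.** The open-loop convergence condition of [5], used in [1], bounds the eigenvalues of a matrix of the form (9) built from the controller alone. In Theorem 3 the same matrix is built from the closed loop. It differs from $D\Pi$ because it omits the displacement of the reset instant.

## 6. Case Study: A First-Order Reset Element

### 6.1. Analysis of the Loop

Take $\mathcal P=1/(s-1)$ and a reset element with base-linear transfer function $\kappa\omega_c/(s+2)$ and $\gamma=0$. Let $\mathcal C_2=0$, let the other blocks equal one, and let the reference be $\sin\varphi$. With $\epsilon=1/\omega_c$,

$$
\frac{dx_r}{d\varphi}=-2\epsilon x_r+\kappa(\sin\varphi-y),\qquad \frac{dy}{d\varphi}=\epsilon(y+x_r).
$$

The matrix $A$ is Hurwitz if $\kappa\omega_c>2$. Since $R_0$ vanishes on $\ker c$, every Lyapunov matrix of $A$ then satisfies (6).

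Start at an upward crossing of the error, with $\varphi=a\in(-\pi/2,\pi/2)$, $y=\sin a$ and $x_r=0$. For $\epsilon=0$,

$$
x_r=\kappa\big(\cos a-\cos\varphi-(\varphi-a)\sin a\big)
$$

until the next crossing at $\pi-a$, which is transversal. Integrating $y+x_r$ and using the odd symmetry of the loop gives the crossing-to-crossing map

$$
\Psi(y)=-y-\epsilon J(a)+O(\epsilon^2),\qquad
J(a)=(\pi-2a)(\sin a+\kappa\cos a)-\tfrac{\kappa}{2}(\pi-2a)^2\sin a .
$$

The expansion holds in $C^1$ on compact subsets of $|y|<1$. For small $\epsilon$, the map has a fixed point $y=O(\epsilon)$, which is a regular two-reset response. The nonzero eigenvalue of $D\Pi$ is $\Psi'$ at this point. For the standard law, the nonzero eigenvalue of $M$ is $y(\pi)$ for the unforced linear flow from $(x_r,y)=(0,1)$. Hence

$$
\begin{aligned}
\varrho(D\Pi)&=1+\epsilon\big(\pi-2\kappa-\kappa\pi^2/2\big)+O(\epsilon^2),\\
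\varrho(M)&=1+\epsilon\big(\pi-\kappa\pi^2/2\big)+O(\epsilon^2).
\end{aligned}
$$

In each case below, $\epsilon$ is fixed and small before $h$ is chosen.

**Chaos, $\kappa=1/2$.** Since $\pi-1-\pi^2/4<0<\pi-\pi^2/4$, we have $\varrho(D\Pi)<1<\varrho(M)$. The design satisfies $H_\beta$ and has an exponentially stable two-reset response. Nevertheless, by Theorem 3 its standard implementation is chaotic for every sufficiently small $h$. By Corollary 1, the corrected law gives finitely many steady states for almost every frequency and phase. The correction therefore cannot be dropped from Corollary 1.

**Several branches, $\kappa=2/5$.** The full-period map is $\Psi^2(y)=y+\epsilon V(a)+O(\epsilon^2)$, where $V(a)=J(a)-J(-a)$. Here

$$
V'(0)=2\pi-\kappa(4+\pi^2)>0,\qquad V(\pi/2)=2\pi(1-\kappa\pi)<0 .
$$

Choose $0<a_1<a_2<\pi/2$ with $V(a_1)>0>V(a_2)$. For small $\epsilon$, the increasing map $\Psi^2$ sends $[\sin a_1,\sin a_2]$ into its interior, and likewise the mirror interval. Each interval contains a fixed point. The continuous-time loop thus has two periodic responses whose mean errors have opposite signs, contrary to the uniqueness asserted in [7].

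All these crossings are transversal, so sampling perturbs each return by $O(h)$, as in Step 1 of Appendix C. Both invariant intervals persist under the corrected law, for nearby frequencies and all phases. Thus "finitely many" in Corollary 1 and Theorem 2 cannot be replaced by "one".

### 6.2. Discussions

Theorem 3 separates two questions. Continuous-time analysis locates the digital response to within $O(h)$ in both cases. Whether the reset pattern settles is decided by $M$, which should be checked in addition to stability and the two-reset condition.

The results have limits. Quantization is not modeled, the case $\varrho(M)=1$ is not treated, and no explicit bound on $m$ or on the locking time is given. Frequencies commensurate with the sampling rate, such as 100 Hz at 10 kHz, are outside Theorem 2. If such a frequency lies in $\Omega$, the steady states of Theorem 1 are periodic, because a shift by one period of the sampled input permutes a finite set.

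## 7. Conclusion

At almost every frequency and phase, the solutions of a digital reset loop that contract at a fixed rate lock onto finitely many stable steady states and have well-defined HOSIDFs. With one additional term in the reset law and fast sampling, this covers all solutions of every $H_\beta$ design. With the standard law, the same designs can be chaotic. Near a stable regular two-reset response, the matrix (9) distinguishes the two cases. Bounding the number of branches from frequency response data, and including encoder quantization, remain open.

## Appendix A. The Proof of Theorem 1

Below, $C$ denotes constants that do not depend on the length $n$ of a segment.

**Step 1: Bound the Number of Ties.**

Put $\nu=\max_i\nu_i$ and $H=2p(n_x+1+\nu)$. We claim that for each $n_0$ there is a nonzero trigonometric polynomial $\Delta$ with the following property: if $\Delta(\omega)\ne0$, every segment on $[0,n_0]$ has fewer than $H$ ties, for all $x_0$ and $\theta$.

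Fix a word and $H$ instants, and suppose that all of these instants are ties. Divide them, in order, into $2p$ groups of equal size. Let $l_q$ be the first instant of group $q$, and let $k_0<\dots<k_{n_x}$ be its last $n_x+1$ instants. Then $k_0\ge l_q+\nu$.

The $n_x+1$ rows $c\Phi(k_u,l_q)$ are linearly dependent. Choose real $\alpha_u$, not all zero and depending only on the word and the instants, with $\sum_u\alpha_uc\Phi(k_u,l_q)=0$. Put $\zeta_i=e^{j\omega_i}$. By (3),

$$
0=\sum_u\alpha_uz_{k_u}=\sum_{i=1}^p\operatorname{Im}\big(U_{qi}(\zeta_i)e^{j\theta_i}\big),\qquad
U_{qi}(\zeta)=\sum_u\alpha_u\sum_{t=l_q}^{k_u}g(k_u,t)b_i\,\zeta^t. \tag{A.1}
$$

If $u$ is the last index with $\alpha_u\ne0$, Assumption 1 shows that the coefficient of $\zeta^{k_u-\nu_i}$ is $\alpha_ug_i\ne0$. Each $U_{qi}$ is thus a nonzero real polynomial. Its exponents lie in the time interval spanned by group $q$. These intervals are disjoint and increase with $q$.

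Form the $2p\times2p$ matrix whose row $q$ has the entries $U_{qi}(\zeta_i)$ and $U_{qi}(\zeta_i^{-1})$ for $i=1,\dots,p$. By (A.1), it annihilates the vector with entries $e^{j\theta_i}$ and $-e^{-j\theta_i}$. Its determinant therefore vanishes at $\omega$.

This determinant is a nonzero Laurent polynomial. To see this, expand along the two columns containing $\zeta_1$. Among the products $U_{q1}(\zeta_1)U_{q'1}(\zeta_1^{-1})$, the highest power of $\zeta_1$ occurs only for $(q,q')=(2p,1)$. Its coefficient in the determinant is a nonzero multiple of the analogous determinant for rows $2,\dots,2p-1$ and tones $2,\dots,p$. The latter is nonzero by induction, the empty determinant being one.

Let $\Delta$ be the product of these determinants over the finitely many words and choices of instants. This proves the claim.

**Step 2: Count the Admissible Words.**

Let $W_n(O)$ be the set of words of admissible segments on $[0,n]$, over all $\theta$ and all $\omega\in O$. Given $\varepsilon>0$, choose $n_0$ with $2^{H/n_0}\le e^{\varepsilon/2}$, and let $\Delta_\varepsilon$ be the polynomial from Step 1. We show that each $\omega^*$ with $\Delta_\varepsilon(\omega^*)\ne0$ has a neighborhood $O$ with

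$$
|W_n(O)|\le Ce^{\varepsilon n}. \tag{A.2}
$$

At $\omega^*$, the words on $[0,n_0]$ generated from given $(x_0,s_{-1},\theta)$ form a binary tree that forks only at ties. By Step 1 there are at most $2^H$ of them.

The set of $(x_0,\theta,\omega)$ that can generate a given word is closed. Each point therefore has a neighborhood that generates no further words. By compactness there is $\delta>0$ such that, for all $|x|\le\rho$, all $\theta$ and each $s_{-1}$, the points within $\delta$ of $(x,\theta,\omega^*)$ in each of the three components together generate at most $2^H$ words on $[0,n_0]$.

Let $O$ be the $\delta$-neighborhood of $\omega^*$. Divide the initial data into cells of diameter at most $\delta'$ in $x_0$ and $\theta$, and at most $\delta'/(n+1)$ in $\omega$. This requires at most $C(n+1)^p$ cells.

Two admissible segments from one cell have phases within $2\delta'$ of each other throughout $[0,n]$. If their signs agree before time $k$, then (5) bounds the difference of their states at time $k$ by a fixed multiple of $\delta'$. Choose $\delta'$, independently of $n$, so that both differences are less than $\delta$. Within a cell, each initial word then has at most $2^H$ continuations over the next $n_0$ samples. Hence

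$$
|W_n(O)|\le C(n+1)^p\,2^{H(n/n_0+1)},
$$

which gives (A.2).

**Step 3: Construct the Frequency Set.**

For an admissible word $a$ on $[0,n]$ with $n\ge\nu_1$, put

$$
Q_a(\zeta)=\sum_{t=0}^ng(n,n-t)b_1\,\zeta^t .
$$

In (3), the first tone contributes to $z_n$ a sinusoid in $\theta_1$ of amplitude $|Q_a(e^{-j\omega_1})|$. We remove the frequencies at which this amplitude can be arbitrarily small.

Choose $1<r_1<r_2<1/\lambda$. By (5) and Assumption 1, the polynomials $Q_a(\zeta)/\zeta^{\nu_1}$ are uniformly bounded on $|\zeta|\le r_2$ and equal $g_1$ at zero. Jensen's formula bounds their number of zeros in $|\zeta|<r_1$ by a constant $m_0\ge2$.

Divide out the Blaschke product of these zeros for the disc of radius $r_1$. The quotient is zero-free and uniformly bounded in that disc, with modulus at least $|g_1|$ at zero. Harnack's inequality bounds its modulus below on the unit circle, uniformly in $a$. The Blaschke factor of a zero $\zeta'$ has modulus at least $|\zeta-\zeta'|/(2r_1)$. Consequently, uniformly in $a$,

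$$
\{\omega_1:|Q_a(e^{-j\omega_1})|\le\eta\}\ \text{ is covered by $m_0$ arcs of length } C\eta^{1/m_0}. \tag{A.3}
$$

Put $C_2=2C_0|b_1|/(1-\lambda)$. Let $\mathcal E_n$ be the set of $\omega$ for which some $a\in W_n(\{\omega\})$ satisfies $|Q_a(e^{-j\omega_1})|\le C_2\lambda^n$. By compactness of the states and phases, $\mathcal E_n$ is closed. So is $\mathcal E=\bigcap_{n\ge\nu_1}\mathcal E_n$.

For a neighborhood $O$ from Step 2, (A.2) and (A.3) cover $\mathcal E\cap O$ by $Ce^{\varepsilon n}$ slabs of width $C\lambda^{n/m_0}$. Fix $\varepsilon_0>0$ with $e^{\varepsilon_0}\lambda^{1/m_0}<1$, and define

$$
\Omega=\{\Delta_{\varepsilon_0}\ne0\}\setminus\mathcal E .
$$

This set is open and has full measure.

If $p=1$, each $\Delta_\varepsilon$ has finitely many zeros. The same covering bounds the Hausdorff dimension of $\mathcal E$ by $\varepsilon m_0/\log(1/\lambda)$ for every $\varepsilon>0$. The complement of $\Omega$ therefore has dimension zero.

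Now fix $\omega\in\Omega$, write $W_n=W_n(\{\omega\})$, and choose $n_1$ with $\omega\notin\mathcal E_{n_1}$. For $a\in W_n$ with $n\ge n_1$, the truncation of $Q_a$ at degree $n_1$ is the polynomial of the admissible subsegment on $[n-n_1,n]$. By (5), the remaining terms have modulus at most $C_2\lambda^{n_1}/2$ in total on the unit circle. Thus

$$
|Q_a(e^{-j\omega_1})|\ge C_2\lambda^{n_1}/2\qquad(a\in W_n,\ n\ge n_1). \tag{A.4}
$$

**Step 4: Bound the Trigger Away from Zero.**

Put $C_1=2\rho C_0|c|$. Along an admissible word, changing $x_0$ within the ball $|x_0|\le\rho$ changes $z_n$ by at most $C_1\lambda^n$.

Let $Z_n$ be the closed set of phases for which some admissible segment on $[0,n]$ has $|z_n|\le C_1\lambda^n$. For such a segment, the input term in (3) has modulus at most $2C_1\lambda^n$.

Fix the word and $\theta_2,\dots,\theta_p$. This input term is then a constant plus a sinusoid in $\theta_1$, whose amplitude is bounded below by (A.4). Its modulus is at most $2C_1\lambda^n$ on a set of measure at most $C\lambda^{n/2}$. Hence $\operatorname{meas}Z_n\le C|W_n|\lambda^{n/2}$ for $n\ge n_1$.

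Since $m_0\ge2$, (A.2) gives an $n_2$ with $|W_{n_2}|\lambda^{n_2/2}<1$. Also $|W_{n+n'}|\le|W_n||W_{n'}|$. The words of lengths $n_1$ and $n_2$ thus provide constants $C_*$ and $q_*<1$ with

$$
\sum_{n\ge L}\operatorname{meas}Z_n\le C_*q_*^L\qquad(L\ge0). \tag{A.5}
$$

By the Borel–Cantelli lemma, for almost every $\theta$ there is a least integer $L(\theta)\ge N$ such that

$$
|z_n|>C_1\lambda^n\quad\text{for every admissible segment on $[0,n]$ with } n\ge L(\theta). \tag{A.6}
$$

Two such segments whose signs agree before time $n$ also agree at time $n$. The word of an admissible segment starting at time zero is therefore determined by its first $L(\theta)+1$ signs. For segments starting at time $l$, replace $\theta$ by $\theta+l\omega$.

**Step 5: Prove Finiteness, Stability and Locking.**

The rotation $\theta\mapsto\theta+\omega$ preserves measure. By Poincaré recurrence, for almost every $\theta$ there are times $l\to-\infty$ with $L(\theta+l\omega)=L(\theta)=:L$.

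*Finiteness.* For each such $l$, the $N$-contracting steady states have at most $2^{L+1}$ different sign sequences on $[l-1,\infty)$. Letting $l\to-\infty$ gives the same bound on $\mathbb Z$. By (5), such a steady state is determined by its signs. This proves part 1.

*Stability.* Given a starting time $l_0$, choose one of these $l$ with $l+L\le l_0$. By (A.6), each of the steady states satisfies $|z_k|>C_1\lambda^{k-l}$ for all $k\ge l_0$. While the signs agree, a perturbation of size $\delta$ at time $l_0$ changes $z_k$ by at most $C_0|c|\lambda^{k-l_0}\delta$. For small $\delta$, induction shows that the signs agree forever, and (5) gives exponential convergence. This proves part 2.

*Locking.* Consider the sign patterns on $[-1,L]$ of the admissible segments on $[-n,L]$. These finite sets decrease with $n$, so they are constant from a least index $n(\theta)$ onward. The function $n(\theta)$ is measurable, since each pattern occurs for a closed set of phases. The conditions defining admissibility are closed, so a diagonal argument realizes every surviving pattern by an admissible segment on $(-\infty,L]$.

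By recurrence, for almost every $\theta$ there are times $l\to+\infty$ at which $L(\theta+l\omega)=L$ and $n(\theta+l\omega)=n(\theta)$. Let $x$ be any $N$-contracting forward solution. Choose such an $l$ so large that $x$ is admissible on $[l-n(\theta),\infty)$. There is then an admissible segment $\bar x$ on $(-\infty,l+L]$ with the same signs as $x$ on $[l-1,l+L]$.

Continue $\bar x$ by prescribing the later signs of $x$. For $k>l+L$, (A.6) gives

$$
\bar x_k-x_k=\Phi(k,l)(\bar x_l-x_l),\qquad |\bar z_k-z_k|\le C_1\lambda^{k-l}<|z_k| .
$$

The prescribed signs are therefore those of $\bar z_k$, and $\bar x$ is a bounded solution on $\mathbb Z$. It is $N$-contracting, because $L\ge N$ places each window of length $N$ in $(-\infty,l+L]$ or in $[l,\infty)$. Finally, $x$ locks onto $\bar x$. This proves part 3. ∎

## Appendix B. The Proofs of Theorem 2 and Corollary 2

**Step 1: Construct the Branches.**

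Let $Y$ be the set of pairs consisting of a phase $\theta$ and an $N$-contracting steady state at that phase. It is compact in the product topology. The time shift maps the fiber $Y_\theta$ bijectively onto $Y_{\theta+\omega}$. By Theorem 1, the fibers are finite over an invariant Borel set of full measure, to which we restrict.

By the Lusin–Novikov theorem [19, Theorem 18.10], a Borel set with countable fibers is a countable union of Borel graphs. Counting points in fibers is therefore measurable. The rotation is ergodic, so $|Y_\theta|$ equals a constant $m$ almost everywhere. This proves part 1. If $m=0$, part 2 is vacuous by Theorem 1.

Otherwise define the shift-invariant measure

$$
\mu(\mathcal A)=\int|\mathcal A\cap Y_\theta|\,d\theta .
$$

An invariant set has an almost everywhere constant number of points per fiber, so its measure is an integer between $0$ and $m$. Hence $\mu$ has at most $m$ ergodic components.

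Apply Birkhoff's theorem to the countably many bounded functions $2je_0\exp(-jn\cdot\theta)$. The limits (8) exist $\mu$-almost everywhere and are constant on each component. A $\mu$-null set misses the whole fiber $Y_\theta$ for almost every $\theta$. A forward solution has the same averages as the steady state onto which it locks. This proves part 2.

**Step 2: Treat a Single Steady State.**

If $m=1$, let $E(\theta)$ be the steady-state error at time zero. Uniqueness gives $e_k=E(\theta+k\omega)$. Negating $x$, $s$ and $w$ preserves both (2) and $\Phi$. Thus

$$
E\big(\theta+(\pi,\dots,\pi)\big)=-E(\theta).
$$

By Step 1, $\mathcal S_n=2j\hat E(n)$. The symmetry removes the coefficients with even $n_1+\dots+n_p$. Birkhoff's theorem for $E^2$ and Parseval's identity give the mean-square formula. This proves part 3.

**Step 3: Prove the Uniqueness Test.**

Suppose that all solutions are $N$-contracting, so that $m\ge1$ by Theorem 1.

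If $\sigma(n,L)>C_*q_*^L$, then by (A.5) the phases counted by $\sigma(n,L)$ that lie outside $\bigcup_{k\ge L}Z_k$ form a set of positive measure. At these phases, all steady states have the same signs on $[-1,\infty)$, by Step 4 of Appendix A. By ergodicity, almost every orbit of the rotation visits this set at times tending to $-\infty$. Hence $m=1$.

Conversely, let $m=1$, and choose $L\ge N$ with $C_*q_*^L<1$. Every admissible segment on $(-\infty,L]$ extends to a steady state. The diagonal argument in Step 5 of Appendix A then shows that $\sigma(n,L)\to1$ as $n\to\infty$. ∎

## Appendix C. The Proof of Theorem 3

**Step 1: Confine the Digital Solutions.**

Choose a norm in which $\|D\Pi\|<1$ at the fixed point. Take $\mathcal B$ small and then $\mathcal I$ small. For all frequencies in $\mathcal I$, the half-period map then has Lipschitz constant at most some $q<1$ on $\mathcal B$ and maps $\mathcal B$ into a fixed smaller concentric ball. Its fixed point is the two-reset response at that frequency.

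By regularity, these choices can also ensure two properties for a short phase window around the crossing:

- Outside the window, the trigger of every continuous-time solution from $\mathcal B$ is uniformly bounded away from zero during the half period.
- Inside the window, $\dot z=c(Ax+Bw)+f\dot w$ is uniformly negative for all states near the pre-reset or post-reset state of $x^*$.

Between resets, (2) approximates (1) with error $O(h)$ on bounded time intervals. A reset does not change $cx$, so $z_{k+1}-z_k=h\dot z+O(h^2)$, with $\dot z$ evaluated at $x_k^+$. For small $h$, the sampled trigger is therefore strictly decreasing in the window. Under either choice at a tie, it causes exactly one reset, within $O(h)$ of the continuous-time crossing. At that reset, $\ell z_k=O(h)$.

The state at the first sample of the next half period is thus $-\Pi(x)+O(h)$, which lies in $-\mathcal B$ for small $h$. By odd symmetry the argument repeats indefinitely. The distances $\delta_i$ from the response at the starts of successive half periods satisfy $\delta_{i+1}\le q\delta_i+Ch$, so $\limsup_i\delta_i=O(h)$.

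Let $T=\pi/\omega_c$, and let $t^*$ be the time from phase $\varphi_1$ to the next reset of $x^*$. The matrix

$$
M'=e^{A(T-t^*)}Re^{At^*}
$$

is similar to $M$. Given $\eta>0$, choose $\mathcal B$, $\mathcal I$ and $h_0$ small enough, in that order. Then the transition matrix $\Phi$ over each half period of each trapped solution is within $\eta$ of $M'$.

**Step 2: Treat the Case $\varrho(M)<1$.**

Choose a norm with $\|M'\|<1$, and take $\eta<1-\|M'\|$ in that norm. Products over whole half periods decay uniformly, and products over parts of a half period are uniformly bounded. All trapped solutions are therefore $N$-contracting for a common $N=N(h)$.

**Step 3: Treat the Case $\varrho(M)>1$.**

Split $\mathbb R^{n_x}=X^u\oplus X^s$ into the invariant subspaces of $M'$ for the eigenvalues of modulus greater than one and at most one. In suitable norms, $M'$ expands $X^u$ by at least $\chi_+$ and has norm at most $\chi_-$ on $X^s$, with $\chi_+>\max(1,\chi_-)$.

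Use the maximum of the two norms, and choose $\eta$ so that $\chi:=\chi_+-\eta>\max(1,\chi_-+\eta)$. Every matrix within $\eta$ of $M'$ preserves the cone $|v^s|\le|v^u|$ and expands its vectors by at least $\chi$.

Consider a line segment in $\mathcal B$ parallel to a vector of $X^u$. If two of its points generate the same signs for $i$ half periods, their distance is multiplied by at least $\chi^i$. Both solutions stay bounded, so their initial distance is at most $C\chi^{-i}$. Covering the line segment therefore requires at least a constant times $\chi^i$ words, and no two of its points have the same signs forever. Such a line segment passes through every point of $\mathcal B$. This proves instability and exponential growth.

**Step 4: Obtain Uncountably Many Steady States.**

Let $\rho'$ bound all trapped solutions. Let $Y'$ be the compact set of pairs of a phase and a steady state bounded by $\rho'$. By Step 3, the number of words of segments bounded by $\rho'$ grows at some exponential rate $\alpha>0$.

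Fix $L$. By a diagonal argument, a block of $L$ signs that lies sufficiently far from both ends of such a segment occurs in $Y'$. Cutting long words into blocks shows that $Y'$ contains at least $e^{\alpha L}$ blocks of length $L$. The shift on $Y'$ therefore has positive topological entropy.

Two standard facts now apply [20]. Topological entropy is the supremum of the entropies of the ergodic invariant probability measures. A factor map with finitely supported conditional measures preserves entropy.

By the first fact, $Y'$ carries an ergodic measure of positive entropy. If $\omega/\pi$ is irrational, its phase marginal is Lebesgue measure, for which the rotation has zero entropy. The conditional mass of a point within its fiber is a shift-invariant function, and hence constant almost everywhere. If this constant were positive, the conditional measures would be finitely supported, contradicting the second fact. They are therefore atomless, and almost every fiber is uncountable. ∎
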